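# Optimal coherence for the private power method under an enlarged eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private power method approximates the top $k$ eigenvectors $U_k$ of an $n\times n$ matrix. With oversampling, it needs only an enlarged eigengap $g=\lambda_k-\lambda_{q+1}$, where $q\ge k$. Nicolas et al. bound its error by the largest row norm of the iterates, with no explicit factor in the rank. For $q=k$, d'Orsi and Novikov need only the largest row norm of the target $U_k$. We show that no private algorithm can have both advantages. The quantity that governs the error is the largest spectral norm of $q-k+1$ rows of $U_k$, and we prove a lower bound in terms of it for an arbitrary prescribed target. We then attain this bound, up to logarithms, by a decentralized power method that normalizes its iterates with a John ellipsoid. For targets with row norms at most $\rho$, the minimax error is

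$$\tilde\Theta\left(\min\left\{1,\ \frac{\sqrt n\,\min\{1,\rho\sqrt{q-k+1}\}}{\epsilon g}\right\}\right).$$

This holds for $\epsilon g\ge q$ when $q\ge 2k$, and for $\epsilon g\ge\tilde\Omega(q^{3/2})$ otherwise.

## 1 Introduction

The randomized power method finds leading eigenvectors by repeatedly multiplying a matrix with a thin block of vectors [12]. The block is usually wider than the target. Convergence then depends on the distance from $\lambda_k$ to a later eigenvalue $\lambda_{q+1}$, which matters when neighbouring eigenvalues are close.

When the matrix is built from personal data, Gaussian noise in each product provides Differential Privacy (DP). Hardt and Roth [2] and Hardt and Price [3] showed that little noise is needed if all eigenvectors are spread over many coordinates. Balcan et al. [4] extended the analysis to the enlarged gap. Nicolas, Sabater, Maouche, Coates and Ben Mokhtar [1] calibrated the noise to the largest row norm of the iterate, which removed an explicit square root of the block size. They also decentralized the method through Secure Aggregation.

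These guarantees depend on eigenvectors that the analyst did not ask for. A single localized eigenvector just below the target can cost a factor $\sqrt n$ in the bound. D'Orsi and Novikov [5] removed this dependence with a centralized algorithm whose error involves only the row norms of $U_k$. However, their bound divides by the consecutive gap $\lambda_k-\lambda_{k+1}$.

The natural improvement of [1] would keep its enlarged gap and replace the row norm of the iterates by that of the target. We prove that this is impossible, and we determine what can be achieved in its place.

### 1.1 Contributions

Let $s=q-k+1$, and let $\|U\|_{(s)}$ be the largest spectral norm of $s$ rows of $U$.

- **A lower bound for every target.** Take any orthonormal $U$ and pad it with zero rows. If $\epsilon g\ge s$, every private algorithm has error $\Omega(\min\{1,\sqrt n\|U\|_{(s)}/(\epsilon g)\})$ on a matrix whose target is a perturbation of $U$ with some row signs changed. This holds even if the algorithm may output $n/8$ vectors. In particular, estimating one flat eigenvector costs $\Omega(\sqrt q/(\epsilon g))$.

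- **A matching power method.** Rescaling each iterate by a John ellipsoid gives error $\tilde O(\sqrt n\|U_k\|_{(s)}/(\epsilon g))$, for all gaps when $q\ge2k$ and for $\epsilon g\ge\tilde\Omega(q^{3/2})$ otherwise. Nothing is assumed about the other eigenvectors. The factor $\sqrt{\lambda_k/g}$ of [1, 3, 4] also disappears.

- **Decentralization at the same cost.** The new method sends messages of the same size as the protocol of [1].

Section 2 gives the background. Sections 3 and 4 state the lower and upper bounds. Section 5 treats distributed data, Section 6 compares the bounds, and Section 7 lists the limitations. Proofs are in Appendix A.

## 2 Background Material and Related Work

**Matrix norms and notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $M_{S:}$ for the rows of $M$ indexed by $S$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide polylogarithmic factors in $n$, $\lambda_k/g$, $2+\epsilon g$ and $1/\delta$.

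**Eigenvalue decomposition.** The input $A\in\mathbb R^{n\times n}$ is positive semi-definite (PSD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The matrix $U_r$ holds its first $r$ eigenvectors. An output $X$ has orthonormal columns, and its error is

$$\operatorname{err}(X)=\|(I-XX^\top)U_k\|_2 .$$

**Coherence measures.** For a matrix $M$ with $n$ rows, define the norm

$$\|M\|_{(j)}=\max_{|S|\le j}\|M_{S:}\|_2 .$$

Thus $\|M\|_{(1)}$ is the largest row norm and $\|M\|_{(n)}=\|M\|_2$. Equivalently, $\|M\|_{(j)}^2$ is the maximum over unit vectors $y$ of the sum of the $j$ largest squared entries of $My$. It follows that, for $i\le j$,

$$\|M\|_{(i)}\le\|M\|_{(j)}\le\sqrt{j/i}\,\|M\|_{(i)},\qquad \|MB\|_{(j)}\le\|M\|_{(j)}\|B\|_2. \tag{1}$$

Similarly, for weights $w_i\in[0,1]$ with $\sum_iw_i\le j$,

$$\|\operatorname{diag}(w)^{1/2}M\|_2\le\|M\|_{(j)}. \tag{2}$$

### 2.1 Differential privacy

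We use the adjacency of [1]. Two PSD matrices are adjacent if their difference $\Delta$ satisfies

$$\sum_i\|\Delta_{i:}\|_1^2\le1. \tag{3}$$

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal E]+\delta$ for all adjacent $A,A'$ and all events $\mathcal E$. Our lower bound uses this condition only for the smaller set of differences with $\sum_{i,j}|\Delta_{ij}|\le1$.

### 2.2 Existing bounds

With block size $p\ge2q$ and $L=\Theta((\lambda_k/g)\log n)$ iterations, Theorem 3.3 of [1] states the error bound

$$O\left(\frac{\max_t\|X^t\|_{(1)}\sqrt{Ln\log(1/\delta)\log L}}{\epsilon g}\right), \tag{4}$$

where the $X^t$ are the orthonormal iterates. Their Theorem 4.1 bounds these row norms through the coherence of the full eigenbasis. The algorithm of [5] has error

$$\tilde O\left(\frac{\sqrt n\,\|U_k\|_{(1)}}{\epsilon(\lambda_k-\lambda_{k+1})}\right). \tag{5}$$

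The closest lower bound we know is that of Hardt and Roth [2]. They show that the square root of the coherence is necessary for finding a single unit vector $x$ with $\|Ax\|_2$ nearly maximal. Like theirs, our proof is a reconstruction argument in the tradition of Dinur and Nissim [10].

Nguyen, Ene and Nguyen [7] and Le et al. [6] give coherence-adaptive power methods for a different model, in which a row of a data matrix is protected. Their bounds use the consecutive gap, and [6] also proves a lower bound in that model.

Two devices in our convergence proof appear in [6]: splitting the noise into a martingale and a remainder, and controlling the error after multiplication by all powers of the matrix. Shaping Gaussian noise by a minimum-volume ellipsoid [9] goes back to Nikolov, Talwar and Zhang [8], who used it for linear queries.

## 3 Proposed Lower Bound

Throughout this section, $n=2m$, $1\le k\le q\le m$, $s=q-k+1$, $0<\epsilon\le1$ and $\delta\le\epsilon/200$. A mechanism is *admissible* if it is $(\epsilon,\delta)$-DP and outputs at most $n/8$ orthonormal columns.

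**Theorem 3.1 (Lower bound for every target).** *Let $U\in\mathbb R^{m\times k}$ have orthonormal columns and let $g>0$. For every admissible mechanism there is a PSD matrix $A\in\mathbb R^{n\times n}$ with the following properties.*

1. *Its eigenvalues satisfy $\lambda_k>\lambda_{k+1}$, $\lambda_k-\lambda_{q+1}\ge g$ and $\lambda_1\le Cg(1+n/(\epsilon g)^2)$.*
2. *Its target $U_k$ has the same range as $\binom{DU}{E}$, where $D$ is a diagonal sign matrix and $\|E\|_2\le n/(\epsilon g)$. Moreover, $\|U_k\|_{(1)}\le\|U\|_{(1)}$ and $\|U_k\|_{(s)}\le2\|U\|_{(s)}$.*
3. *On input $A$, with probability greater than $0.1$,*

$$\operatorname{err}(X)\ge c\min\left\{1,\ \frac{\sqrt n\,\|U\|_{(s)}}{\max\{\epsilon g,s\}}\right\}.$$

The proof (Appendix A.1) builds a $q$-fold top eigenspace that contains many re-signed copies of the target. An arbitrarily small change of the matrix makes any one of them the true target. A private algorithm must therefore approximate a typical copy without knowing which was chosen. Together, these copies reveal about $s$ columns of private entries.

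The theorem has two consequences, proved in Appendix A.2. The first says that $\|\cdot\|_{(s)}$ is the smallest coherence measure that an error bound can use.

**Corollary 3.2 (Minimality).** *Let $\Psi$ be a continuous function on the $k$-dimensional subspaces of $\mathbb R^n$, invariant under sign changes of coordinates. Suppose that, for arbitrarily large $g$, some admissible mechanism has error at most $\Psi(U_k)\sqrt n/(\epsilon g)$ with probability $0.9$ whenever $\lambda_k>\lambda_{k+1}$ and $\lambda_k-\lambda_{q+1}\ge g$. Then $\Psi\binom U0\ge c\|U\|_{(s)}$ for every orthonormal $U\in\mathbb R^{m\times k}$.*

For the second, let $\mathcal A(\rho,g,\kappa)$ be the class of PSD matrices with

$$\lambda_k>\lambda_{k+1},\qquad \lambda_k-\lambda_{q+1}\ge g,\qquad\lambda_k\le\kappa g,\qquad\|U_k\|_{(1)}\le\rho .$$

Its *minimax error* is the infimum of all $\eta$ such that some admissible mechanism has error at most $\eta$, with probability at least $0.9$, on every member.

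**Corollary 3.3 (The rank factor is necessary).** *Let $2\sqrt{k/n}\le\rho\le1$, $\kappa\ge C$ and $\epsilon g\ge s$. The minimax error of $\mathcal A(\rho,g,\kappa)$ is at least $c\,\eta^*$, where*

$$\eta^*=\min\left\{1,\ \frac{\sqrt n\,\min\{1,\rho\sqrt s\}}{\epsilon g}\right\}.$$

The ratio $\kappa$ may be constant here, so that $L=O(\log n)$ in (4). Substituting $\|U_k\|_{(1)}$ for the row norm of the iterates would therefore make (4) false by a factor of up to $\tilde\Omega(\sqrt s)$, whatever algorithm is used.

## 4 Proposed Matching Convergence Bound

**Normalization.** The calibration in [1] encloses the rows of the iterate in a ball, so one localized direction raises the noise in every direction. We enclose them in an ellipsoid.

Let $Y\in\mathbb R^{n\times p}$ have full column rank, let $X$ be its orthonormal QR factor, and let $\tau\ge0$. Define $J_\tau(Y)=XM^{1/2}$, where $M$ solves the convex program

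$$\max_{M\succ0}\ \log\det M\quad\text{subject to}\quad X_{i:}MX_{i:}^\top\le1\ \ (1\le i\le n),\qquad\tau^2M\preceq I. \tag{6}$$

The matrix $J_\tau(Y)$ has the same range as $Y$, and its rows have norm at most $1$. The parameter $\tau$ is needed only when $q$ is close to $k$.

> **Algorithm 1: Ellipsoid-normalized private power method**
>
> **Input:** matrix $A$, block size $p\le n$, number of iterations $L=2T$, parameter $\tau\ge0$, noise level $\sigma>0$.
>
> **Initialization:** draw independent $G_0,\dots,G_L\sim\mathcal N(0,1)^{n\times p}$ and set $Y_0=G_0$.
>
> **For** $t=1,\dots,L$:
> 1. Set $V_{t-1}=J_0(Y_{t-1})$ if $t\le T$, and $V_{t-1}=J_\tau(Y_{t-1})$ otherwise.
> 2. Compute $Y_t=AV_{t-1}+\sigma G_t$.
>
> **Output:** the orthonormal QR factor $X$ of $Y_L$.

**Privacy.** The sensitivity bound of [1] applies without change (Appendix A.3).

**Theorem 4.1 (Privacy).** *Let $0<\epsilon\le2\log(1/\delta)$ and $\sigma=\epsilon^{-1}\sqrt{4L\log(1/\delta)}$. Then the whole transcript $(Y_0,\dots,Y_L)$ is $(\epsilon,\delta)$-DP under (3).*

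**Convergence.** The next bound is runtime-independent and involves no eigenvector outside the target. It is proved in Appendices A.4 to A.6.

**Theorem 4.2 (Convergence).** *Let $A$ be PSD, $k\le q<n$ and $0<g\le\lambda_k-\lambda_{q+1}$. Put $\ell=\log(nL)$ and $\zeta=\sigma\ell\sqrt L/\lambda_k$, and assume $L\ge C\ell\lambda_k/g$. With probability at least $0.9$,*

$$\operatorname{err}(X)\le C\zeta\sqrt n\,\nu+2\sqrt n\,e^{-Lg/(6\lambda_k)}$$

*in each of the following cases:*

- *(a) $p\ge2q$ and $\tau=0$, with $\nu=\|U_k\|_{(p)}$;*
- *(b) $p=q$, $\tau\ge4\|U_k\|_{(1)}$ and $\zeta\le cq^{-3/2}$, with $\nu=\sqrt2\|U_k\|_{(s)}+\tau$.*

Take $\sigma$ from Theorem 4.1, and take $L$ to be a large constant multiple of $(\lambda_k/g)\log\big(n(2+\epsilon g)\lambda_k/g\big)$. Then $\zeta=\tilde O(1/(\epsilon g))$, and the exponential term is at most $1/(\epsilon g)$. Since $\sqrt n\,\nu\ge1$, we obtain

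$$\operatorname{err}(X)=\tilde O\left(\frac{\sqrt n\,\nu}{\epsilon g}\right). \tag{7}$$

If $q\ge2k$, case (a) with $p=2q\le4s$ has $\nu\le2\|U_k\|_{(s)}$, and it needs no knowledge of the coherence.

Case (b) has $\nu=O(\|U_k\|_{(s)})$ when $\tau\le8\|U_k\|_{(1)}$. If this row norm is unknown, one can run all $O(\log n)$ dyadic guesses for $\tau$ and output their joint span. This multiplies $\sigma$ by $O(\sqrt{\log n})$ and the output dimension by $O(\log n)$.

**Corollary 4.3 (Minimax rate).** *In the setting of Corollary 3.3, assume also that $\delta>0$, $q\le n/16$ and $\epsilon g\ge q$. If $q<2k$, assume further that $\epsilon g$ exceeds $q^{3/2}$ by a sufficiently large polylogarithmic factor. Then the minimax error of $\mathcal A(\rho,g,\kappa)$ is $\tilde\Theta(\eta^*)$. The logarithmic factors here may involve $\kappa$.*

## 5 Decentralized version

Suppose that $N$ clients hold matrices $A^{(i)}$ whose sum is $A$. In round $t$, the server broadcasts $V_{t-1}$. Client $i$ then submits

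$$A^{(i)}V_{t-1}+\frac{\sigma}{\sqrt N}G_t^{(i)}$$

to Secure Aggregation, where the $G_t^{(i)}$ are independent standard Gaussian matrices.

The aggregate has exactly the conditional law of $Y_t$. Theorems 4.1 and 4.2 therefore hold for the aggregated transcript, under the assumptions of [1]: no dropouts, no corrupted clients and no quantization error. Each message is still an $n\times p$ matrix. The only additional work in a round is program (6), which the server solves on data already released.

## 6 Comparison of the bounds

**Where earlier bounds can be improved.** Let $u$ be the unit vector that is constant on coordinates $2,\dots,n$ and zero on the first. Set

$$A=\lambda uu^\top+(\lambda-\gamma)e_1e_1^\top,\qquad 0<\gamma\le\lambda/\sqrt n,$$

and take $k=1$, $q=2$.

| Guarantee | Error bound for $u$ |
|---|---|
| Theorem 4.1 of [1] | $\tilde O(\sqrt n/(\epsilon\lambda))$ |
| Bound (5) of [5], at rank 1 | $\tilde O(1/(\epsilon\gamma))$ |
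| Bound (5) of [5], at rank 2 | $\tilde O(\sqrt n/(\epsilon\lambda))$ |
| Theorem 4.2(a), with $p=4$ | $\tilde O(1/(\epsilon\lambda))$ |

The last line improves on each of the others by a factor $\tilde\Omega(\sqrt n)$.

**Where improvement stops.** Take $k=1$ and $\rho=2/\sqrt n$, so that the target is one flat vector. For $\epsilon g\ge q$, Corollary 3.3 and Theorem 4.2(a) give the rate $\tilde\Theta(\sqrt q/(\epsilon g))$. In the worst case, moving from $\lambda_1-\lambda_2$ to $\lambda_1-\lambda_{q+1}$ helps only if the gap grows by a factor of about $\sqrt q$ or more.

## 7 Conclusion

Under an enlarged eigengap, the privacy cost of a target is measured by its $q-k+1$ worst rows taken together. The largest row norm is the special case $q=k$. A change of normalization lets the decentralized power method attain this cost.

**Limitations.** We have not optimized the logarithmic factors. The lower bound stops growing once $\epsilon g<s$, and for $q<2k$ the matching upper bound requires $\epsilon g\ge\tilde\Omega(q^{3/2})$. We do not determine the rate for smaller gaps in general. Optimality is relative to guarantees that depend on the target and the gap. A guarantee that uses more information, such as (4) when all $p$ leading eigenvectors are incoherent, can be smaller on particular matrices.

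## A Proofs of Results

### A.1 Proof of Theorem 3.1

**Parameters.** Let $r=\max\{1,q-k\}$ and $\nu=\|U\|_{(r)}$. Since $r\le s\le2r$, (1) gives $\|U\|_{(s)}/\sqrt2\le\nu\le\|U\|_{(s)}$.

Choose disjoint sets $S_1,\dots,S_r\subseteq[m]$ of a common size $b$, such that the rows of $U$ are equal within each set. Let $\Phi\in\mathbb R^{r\times m}$ be the matrix whose $i$-th row averages over $S_i$. We require $\|\Phi U\|_2=\nu$. This is always possible with $b=1$, which suffices for the theorem. Larger $b$ is used for Corollary 3.3.

Fix a unit vector $u\in\operatorname{range}(U)$ such that $a=\Phi u$ has norm $\nu$, and put

$$h=\min\left\{\frac1{32\epsilon g},\ \frac1r,\ \frac1{\nu\sqrt m}\right\}.$$

For property 3, it suffices to prove an error of at least $c\,h\nu\sqrt m$.

Let $\mathcal W\subseteq\mathbb R^m$ be a $q$-dimensional subspace that contains $\operatorname{range}(U)$ and, if $q>k$, the indicator vectors $\mathbf 1_{S_i}$. For $\omega\in\{\pm1\}^r$, define a diagonal sign matrix $D_\omega$ as follows:

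- If $q>k$, it multiplies the coordinates in $S_i$ by $\omega_i$ and fixes the others.
- If $q=k$, it equals $\omega_1I$.

In both cases, $\operatorname{range}(D_\omega U)\subseteq\mathcal W$ and $\Phi D_\omega=\operatorname{diag}(\omega)\Phi$.

Let $\Xi\in\mathbb R^{m\times r}$ have independent entries, uniform on $[-h,h]$. Call $\Xi$ *regular* if $\|\Xi\|_2\le C_0h\sqrt m$. The entries are centered and bounded by $h$, and $r\le m$. Hence $\Xi$ is regular with probability at least $0.999$ for an absolute constant $C_0$ [13, Theorem 4.4.5].

Set $\Omega=(C_0+1)h\sqrt{m/b}$. Since $\|\Phi\|_2=b^{-1/2}$, every regular $\Xi$ satisfies $\|\Xi\Phi\|_2\le\Omega$. This remains true after one entry of $\Xi$ is replaced by zero.

**Step 1: the matrices.** Let $H_\Xi$ be the symmetric matrix of the quadratic form

$$(x,y)\mapsto g(1+2\Omega^2)\operatorname{dist}(x,\mathcal W)^2+2g\|y-\Xi\Phi x\|_2^2,\qquad x,y\in\mathbb R^m .$$

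Its kernel is the $q$-dimensional space $\{(x,\Xi\Phi x):x\in\mathcal W\}$.

Suppose $\|\Xi\Phi\|_2\le\Omega$. Then $2\|y-\Xi\Phi x\|_2^2\ge\|y\|_2^2-2\Omega^2\|x\|_2^2$. The form is therefore at least $g(\|x\|_2^2+\|y\|_2^2)$ on the $(n-q)$-dimensional space where $x\perp\mathcal W$. By the Courant–Fischer theorem, all nonzero eigenvalues of $H_\Xi$ are at least $g$. They are also at most $\lambda:=g(3+4\Omega^2)$.

Let $\Pi_{\Xi,\omega}$ be the orthogonal projector onto the range of

$$W_{\Xi,\omega}=\begin{pmatrix}D_\omega U\\ \Xi\Phi D_\omega U\end{pmatrix}.$$

This range lies in the kernel of $H_\Xi$. With $\gamma=\min\{g,n^{-2}\}$, define

$$A_\Xi=\lambda I-H_\Xi,\qquad A_{\Xi,\omega}=A_\Xi+\gamma\Pi_{\Xi,\omega}.$$

Both matrices are PSD when $\|\Xi\Phi\|_2\le\Omega$. They are adjacent, because their difference has entrywise $\ell_1$ norm at most $1$. The matrix in the theorem will be one of the $A_{\Xi,\omega}$ with $\Xi$ regular.

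Such a matrix has $k$ eigenvalues equal to $\lambda+\gamma$ and $q-k$ equal to $\lambda$. The rest are at most $\lambda-g$. Furthermore,

$$\lambda_1\le Cg(1+mh^2/b). \tag{8}$$

This proves property 1.

Write $W=W_{\Xi,\omega}$. We may take $U_k=W(W^\top W)^{-1/2}$, and $W^\top W\succeq I$. So $\|U_k\|_{(j)}\le\|W\|_{(j)}$ for all $j$. Each row of the lower block $E$ of $W$ has norm at most

$$h\sqrt r\,\nu\le\nu/\sqrt r\le\|U\|_{(1)}.$$

Hence $\|W\|_{(1)}\le\|U\|_{(1)}$ and $\|W\|_{(s)}^2\le\|U\|_{(s)}^2+s\nu^2/r\le3\|U\|_{(s)}^2$. Finally, $\|E\|_2\le h\sqrt{mr}\le n/(\epsilon g)$. This proves property 2.

**Step 2: each entry of $\Xi$ is protected.** Let $\Xi$ be regular, and let $\Xi^0$ be obtained by setting one of its entries to zero. The blocks of $H_\Xi$ that depend on $\Xi$ are $-2g\,\Xi\Phi$, its transpose, and $2g\,\Phi^\top\Xi^\top\Xi\Phi$.

The rows of $\Phi$ have $\ell_1$ norm $1$. At most $2r$ entries of $\Xi^\top\Xi$ change, each by at most $h^2$. The entrywise $\ell_1$ norm of $A_\Xi-A_{\Xi^0}$ is therefore at most

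$$4gh+4grh^2\le8gh\le\lfloor1/\epsilon\rfloor .$$

The segment between these two PSD matrices can be cut into $\lfloor1/\epsilon\rfloor$ adjacent steps. Chaining the privacy inequality gives, for every event $\mathcal E$,

$$\Pr[\mathcal M(A_\Xi)\in\mathcal E]\le e\Pr[\mathcal M(A_{\Xi^0})\in\mathcal E]+2\delta/\epsilon. \tag{9}$$

**Step 3: privacy forces large residuals.** Draw $\Xi$ at random, and let $X=\mathcal M(A_\Xi)$ and $Q=I-XX^\top$. If an input is not PSD, assign it a fixed arbitrary output.

The range of $W_{\Xi,\omega}$ contains the vector

$$z_\omega=\begin{pmatrix}D_\omega u\\ \Xi\Phi D_\omega u\end{pmatrix}=v_0+\sum_{i=1}^r\omega_iv_i,\qquad v_i=\begin{pmatrix}x_i\\ a_i\Xi_{:i}\end{pmatrix}.$$

Here $v_0$ and the $x_i$ are deterministic: $x_i=a_i\mathbf 1_{S_i}$ if $q>k$, and $x_1=u$ if $q=k$.

Let $f_j=e_{m+j}$ for $j\in[m]$. Let $\mathcal B_{ji}$ be the event that $\Xi$ is regular and

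$$f_j^\top Qf_j\ge\tfrac12,\qquad|f_j^\top Qv_i|<h|a_i|/400. \tag{10}$$

For fixed $Q$ and fixed other entries of $\Xi$, the quantity $f_j^\top Qv_i$ is affine in $\Xi_{ji}$ with slope $a_if_j^\top Qf_j$. So (10) confines $\Xi_{ji}$ to an interval of length at most $h/100$.

Suppose $Q$ is instead computed from the input with $\Xi_{ji}$ set to zero. Then $Q$ and the other entries are independent of $\Xi_{ji}$, so (10) has probability at most $1/200$. Applying (9) for each regular $\Xi$ and averaging gives

$$\Pr[\mathcal B_{ji}]\le\frac e{200}+\frac2{200}\le\frac1{40}.$$

Give the pair $(j,i)$ weight $a_i^2$, so that the total weight is $m\nu^2$. By Markov's inequality, with probability at least $0.899$, $\Xi$ is regular and the pairs for which $\mathcal B_{ji}$ holds have weight at most $m\nu^2/4$.

Since $\|X\|_F^2\le m/4$, at least $m/2$ indices $j$ satisfy $f_j^\top Qf_j\ge1/2$. On the event above, the second inequality in (10) thus fails for pairs of total weight at least $m\nu^2/4$. Consequently,

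$$\sum_{i=1}^r\|Qv_i\|_2^2\ge\left(\frac{h\nu\sqrt m}{800}\right)^2. \tag{11}$$

**Step 4: choosing the target.** Draw $\omega$ uniformly and independently of $(\Xi,Q)$, and let $F=\|Qz_\omega\|_2^2$. Multiplying $v_0$ by one more independent sign does not change the conditional law of $F$. Expanding the second and fourth moments of this signed sum gives

$$\mathbb E_\omega F=\sum_{i=0}^r\|Qv_i\|_2^2,\qquad\mathbb E_\omega F^2\le3(\mathbb E_\omega F)^2 .$$

By the Paley–Zygmund inequality, $F\ge\mathbb E_\omega F/100$ with conditional probability at least $0.99^2/3$.

Also, $\mathbb E\|z_\omega\|_2^2=1+mh^2\nu^2/3\le4/3$. So $\|z_\omega\|_2\le20$ except with probability at most $1/300$.

Combining these facts with (11), with probability at least $0.899\cdot0.99^2/3-1/300>0.29$, the matrix $\Xi$ is regular and

$$\|Q\,\Pi_{\Xi,\omega}\|_2\ge\frac{\|Qz_\omega\|_2}{\|z_\omega\|_2}\ge\frac{h\nu\sqrt m}{160000}. \tag{12}$$

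Fix a regular $\Xi$ and an $\omega$ for which (12) has probability at least $0.29$ under $\mathcal M(A_\Xi)$. On the adjacent input $A_{\Xi,\omega}$, the same event has probability at least $(0.29-\delta)/e>0.1$. For that input, the left side of (12) is $\operatorname{err}(X)$. ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, apply Theorem 3.1 with $g$ large. The assumed guarantee and property 3 hold together with positive probability, so $\Psi\binom{DU}{E}\ge c\|U\|_{(s)}$. By sign invariance, $\Psi\binom UE\ge c\|U\|_{(s)}$. As $g\to\infty$ we have $E\to0$, and continuity gives the claim.

For Corollary 3.3, let $d=\lceil\rho^{-2}\rceil\le2\rho^{-2}\le m/k$. Let the columns of $U$ be the normalized indicators of $k$ disjoint sets of size $d$. Then $\|U\|_{(j)}^2=\min\{1,j/d\}$ for all $j$. In particular,

$$\|U\|_{(1)}\le\rho,\qquad\|U\|_{(s)}\ge\min\{1,\rho\sqrt{s/2}\}.$$

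It remains to choose the sets $S_i$ of Appendix A.1 so that $\lambda_1\le Cg$.

- If $r\le d$, take $b=\lfloor d/r\rfloor$ and place all the $S_i$ inside the support of the first column. Then $\|\Phi U\|_2^2=r/d=\nu^2$, and $mh^2\le\nu^{-2}\le2b$.
- If $r>d$, take $b=1$. Then $\nu=1$ and $mh^2\le1$.

In both cases (8) gives $\lambda_1\le Cg$, so the hard matrix belongs to $\mathcal A(\rho,g,\kappa)$. ∎

### A.3 Proof of Theorem 4.1

The matrix $V_{t-1}$ is determined by the earlier transcript and has row norms at most $1$. As in [1, Theorem 3.1], every $\Delta$ satisfying (3) obeys

$$\|\Delta V_{t-1}\|_F^2\le\sum_i\|\Delta_{i:}\|_1^2\le1.$$

We use three facts about zero-concentrated DP (zCDP) from [11]. A Gaussian mechanism with sensitivity $1$ and noise level $\sigma$ is $1/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

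Here $\varrho=\epsilon^2/(8\log(1/\delta))$, so the privacy parameter is at most $\epsilon/4+\epsilon/\sqrt2<\epsilon$. ∎

### A.4 Two lemmas

Multiplying $W=VB$ by $A$ through Algorithm 1 incurs the noise $\sigma GB$. The first lemma bounds $B$ in terms of $W$ alone, however localized the rest of $\operatorname{range}(V)$ may be.

**Lemma A.1 (Coefficients).** *Let $V=J_\tau(Y)$ and $W=VB$.*

1. *We have $\|B\|_2\le\|W\|_{(p)}+\tau\|W\|_2$.*
2. *Suppose that $\tau>0$, that $W$ has $k$ columns, that $W^\top W\succeq I$ and that $\|W\|_{(1)}\le\tau/2$. Then the index $p$ in this bound can be replaced by $\min\{p,2(p-k+1)\}$.*

*Proof.* Program (6) is strictly feasible. It has a maximizer, since its constraints imply $\operatorname{tr}M\le n$. The optimality conditions give weights $w_i\ge0$ and a matrix $N\succeq0$ with

$$M^{-1}=X^\top\operatorname{diag}(w)X+\tau^2N,\qquad N(I-\tau^2M)=0,$$

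and with $\|V_{i:}\|_2=1$ whenever $w_i>0$.

The range of $N$ lies in the subspace on which $\tau^2M$ is the identity. Multiplying by $M^{1/2}$ on both sides therefore gives

$$I=V^\top\operatorname{diag}(w)V+N. \tag{13}$$

Both summands are PSD, so both are at most $I$. It follows that $w_i\le1$ and $\sum_iw_i\le p$. In view of the range of $N$, it also follows that $N\preceq\tau^2M=\tau^2V^\top V$. Multiplying (13) by $B^\top$ on the left and by $B$ on the right yields

$$B^\top B\preceq W^\top\operatorname{diag}(w)W+\tau^2W^\top W.$$

Part 1 now follows from (2).

For part 2, it suffices to show that $\sum_iw_i\le\frac43(p-k)$. Since $\tau^2V^\top V\preceq I$, we have $B^\top B\succeq\tau^2W^\top W\succeq\tau^2I$. The rank-$k$ projector $\Pi=B(B^\top B)^{-1}B^\top$ thus satisfies

$$V_{i:}\Pi V_{i:}^\top\le\|W_{i:}\|_2^2/\tau^2\le\tfrac14 .$$

Rows with positive weight have norm $1$, so

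$$\tfrac34\sum_iw_i\le\operatorname{tr}\big((I-\Pi)V^\top\operatorname{diag}(w)V\big)\le p-k. \qquad ∎$$

**Lemma A.2 (Gaussian sums).** *Let $G_1,\dots,G_t$ be independent standard Gaussian $n\times p$ matrices. Let $P_j\in\mathbb R^{n\times n}$ and $B_j\in\mathbb R^{p\times r}$, with $r\le p\le n$, be determined by $G_1,\dots,G_{j-1}$. Assume that $\|P_j\|_{(p)}\|B_j\|_2\le\beta$ always. Then, for $u>0$, with probability at least $1-e^{-u}$,*

$$\Big\|\sum_{j\le t}P_jG_jB_j\Big\|_{(p)}\le2\beta\sqrt{2t\,(p\log(81n)+u)} .$$

*Proof.* Fix a unit vector $x$ with at most $p$ nonzero entries, and a unit vector $y$. Given the past, $x^\top P_jG_jB_jy$ is a centered Gaussian of variance at most $\beta^2$. The sum over $j$ therefore exceeds $z$ with probability at most $e^{-z^2/(2t\beta^2)}$.

Take a $1/4$-net for $x$ on each support of size $p$, and a $1/4$-net for $y$. There are at most $\binom np9^p9^r\le(81n)^p$ pairs. The norm is at most twice the maximum over these pairs, and a union bound finishes the proof. ∎

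### A.5 Analysis of one half of the run

We say that $Y$ *carries* $U_r+Z$ if $U_r^\top Z=0$ and $\operatorname{range}(U_r+Z)\subseteq\operatorname{range}(Y)$. For $\theta>0$, put

$$[Z]_{R,\theta}=\max_{0\le i\le R}\theta^{-i}\|A^iZ\|_{(p)} .$$

The next proposition tracks $r$ eigenvectors coarsely and the first $r'$ of them accurately.

**Proposition A.3.** *Let $1\le r'\le r\le p$, let $\theta>0$ satisfy $\lambda_{r+1}\le\theta\le\lambda_r$, and let $T\le R\le L$. Put*

$$\alpha=\theta/\lambda_{r'},\qquad\xi=\sigma\sqrt{pT\ell}/\theta .$$

*Let $K,\Gamma\ge1$ and $\nu>0$, with $\Gamma K\xi\le c$. Suppose that every output $V$ of $J_\tau$ has the following two properties.*

- *(H1) If $VB=U_r+Z$ and $U_r^\top Z=0$, then $\|B\|_2\le\Gamma(1+\|Z\|_{(p)})$.*
- *(H2) If $VB=U_{r'}+Z$ and $U_{r'}^\top Z=0$, then $\|B\|_2\le\nu+\Gamma\|Z\|_{(p)}$.*

*Start from a fixed full-rank $Y_0$ that carries $U_r+Z_0$, with $[Z_0]_{R,\theta}\le K$, and run $T$ iterations with $J_\tau$. Then, with probability at least $0.99$, $Y_T$ carries some $U_{r'}+Z'$ with*

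$$[Z']_{R-T,\theta}\le2K\alpha^T+CK\xi\nu .$$

*Proof.* Dividing $A$ and $\sigma$ by $\theta$ does not change the matrices $V_t$. We may thus assume $\theta=1$, and we drop it from the notation. Write $U=U_r$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $P=I-UU^\top$. Then $\|\Lambda^{-1}\|_2\le1$ and $\|A^iP\|_2\le1$ for all $i\ge0$.

**Recursion.** Suppose that $U+Z_{t-1}=V_{t-1}B_{t-1}$ with $U^\top Z_{t-1}=0$. Define

$$\bar Z_t=AZ_{t-1}\Lambda^{-1},\qquad N_t=\sigma G_tB_{t-1}\Lambda^{-1},\qquad F_t=U^\top N_t,\qquad M_t=(P-\bar Z_tU^\top)N_t .$$

Then

$$Y_tB_{t-1}\Lambda^{-1}=U(I+F_t)+\bar Z_t+PN_t .$$

Almost surely, $Y_t$ has full column rank. Since $B_{t-1}$ has full column rank, $F_t$ has a density, so $I+F_t$ is also almost surely invertible. Hence $Y_t$ carries $U+Z_t$, where

$$Z_t=(\bar Z_t+PN_t)(I+F_t)^{-1}=\bar Z_t+M_t-M_t(I+F_t)^{-1}F_t .$$

We treat two choices of a column selector $E$, a rate $a$ and a sequence $\beta_t$ together.

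| Choice | $E$ | $a$ | $\beta_t$ |
|---|---|---|---|
| coarse | $I_r$ | $1$ | $3\Gamma K$ |
| fine | first $r'$ columns of $I_r$ | $\alpha$ | $2\nu+2\Gamma K\alpha^t$ |

Unrolling the recursion gives

$$A^iZ_tE=A^{i+t}Z_0\Lambda^{-t}E+\sum_{j=1}^tA^{i+t-j}\big(M_j-M_j(I+F_j)^{-1}F_j\big)\Lambda^{j-t}E. \tag{14}$$

For $i\le R-t$, the first term has $(p)$-norm at most $Ka^t$.

**Concentration.** Let $\chi_t$ be the indicator that $[Z_t]_{R-t}\le2K$ and that $\|B_tE\|_2\le\beta_t$ for both choices. It is determined by $G_1,\dots,G_t$. If $\chi_{j-1}=1$, then for $i\le R-j$ and $t\ge j$,

$$\|A^i(P-\bar Z_jU^\top)\|_{(p)}\le1+2K\le3K,\qquad\|B_{j-1}\Lambda^{j-t-1}E\|_2\le\beta_{j-1}a^{t-j+1}\le\beta_t. \tag{15}$$

The second bound uses that $\Lambda$ is diagonal.

Apply Lemma A.2 with $u=C\ell$, and take a union bound over $O(L^2)$ events. With probability at least $0.99$, the following hold for both choices and all $j,t\le T$:

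$$\Big\|\sum_{j\le t}\chi_{j-1}A^{i+t-j}M_j\Lambda^{j-t}E\Big\|_{(p)}\le CK\xi\beta_t\qquad(i\le R-t), \tag{16}$$

$$\chi_{j-1}\|A^iM_j\|_{(p)}\le\frac{C\Gamma K^2\xi}{\sqrt T}\quad(i\le R-j),\qquad\sigma\|U^\top G_j\|_2\le\frac{C\xi}{\sqrt T}. \tag{17}$$

For the last bound, we apply the lemma to $U^\top$ padded with zero rows.

**Induction.** On this event, suppose that $\chi_0=\dots=\chi_{t-1}=1$. The assumption is empty for $t=0$. By (15) and (17), for $1\le j\le t$,

$$\|F_j\|_2\le C\Gamma K\xi\le\tfrac12,\qquad\|F_j\Lambda^{j-t}E\|_2\le C\xi\beta_t/\sqrt T .$$

The terms of (14) that contain $F_j$ thus have total $(p)$-norm at most $C\Gamma K^2\xi^2\beta_t\le CK\xi\beta_t$. Together with (16), this gives

$$[Z_tE]_{R-t}\le Ka^t+C_1K\xi\beta_t$$

for an absolute constant $C_1$. Choose $c\le1/(3C_1)$. The coarse and fine choices then yield, respectively,

$$[Z_t]_{R-t}\le2K,\qquad[Z_tE]_{R-t}\le2K\alpha^t+2C_1K\xi\nu. \tag{18}$$

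By (H1), $\|B_t\|_2\le3\Gamma K$. By (H2), the fine choice satisfies

$$\|B_tE\|_2\le\nu+2\Gamma K\alpha^t+\tfrac23\nu\le\beta_t .$$

So $\chi_t=1$, which closes the induction. The claim is (18) at $t=T$, with $Z'=Z_TE$ for the fine choice. ∎

### A.6 Proof of Theorem 4.2

The error never exceeds $1$. By taking the constant in the theorem large, we may assume that $\zeta\sqrt n\,\nu$ is below any prescribed absolute constant.

Set $\theta_1=\lambda_k-2g/3$ and $\theta_2=\lambda_k-g/3$. Let $r_i$ be the number of eigenvalues that are at least $\theta_i$. Then $k\le r_2\le r_1\le q$ and $\theta_i\ge\lambda_k/3$.

We apply Proposition A.3 to the first half of the run with $(\theta,r,r')=(\theta_1,r_1,r_2)$, and to the second half with $(\theta_2,r_2,k)$. In both applications,

$$\alpha^T\le\Big(1-\frac g{3\lambda_k}\Big)^T\le e^{-Lg/(6\lambda_k)},\qquad\xi\le3\zeta\sqrt{p/\ell}. \tag{19}$$

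**Initialization.** For a standard Gaussian $r\times p$ matrix $G$ with $2\le r\le p$, [12, Proposition A.3] implies

$$\Pr\left[\|G^+\|_2\ge\frac{e\sqrt p}{p-r+1}\,z\right]\le z^{-(p-r+1)}\qquad(z\ge1).$$

Hence $\|G^+\|_2\le C\sqrt p/(p-r+1)$ with probability at least $0.99$. For $r=1$, the same conclusion follows from the lower tail of a chi-squared variable.

Apply this to $G=U_{r_1}^\top G_0$. The matrix $Y_0$ carries $U_{r_1}+Z_0$, where $Z_0=(I-U_{r_1}U_{r_1}^\top)G_0G^+$. Lemma A.2 and a union bound over the powers $i\le L$ show that, with probability at least $0.98$,

$$[Z_0]_{L,\theta_1}\le K:=\frac{Cp\sqrt\ell}{p-q+1}.$$

**First half.** By Lemma A.1(1), properties (H1) and (H2) hold with both parameters $\Gamma$ and $\nu$ equal to $1$. By (19), $K\xi\le C\zeta p^{3/2}/(p-q+1)$. This is small in both cases:

- In case (a), it is at most $C\zeta\sqrt p\le C\zeta\sqrt n\|U_k\|_{(p)}$, by (1).
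- In case (b), it is at most $C\zeta q^{3/2}$.

The assumption on $L$ gives $2K\alpha^T\le1/2$. Proposition A.3 with $R=L$ now shows that $Y_T$ carries some $U_{r_2}+Z$ with

$$[Z]_{T,\theta_2}\le[Z]_{T,\theta_1}\le1 .$$

**Second half.** Condition on the first half, and take $K=1$, $R=T$ and $\nu$ as in the theorem. In case (a), Lemma A.1(1) gives (H1) and (H2) with $\Gamma=1$, and $\xi$ is small as above.

In case (b), take $\Gamma=1+\sqrt p+\tau\sqrt{n/p}$. Then $\Gamma\xi\le6\zeta q+3\zeta\tau\sqrt n$ is small. For any $j$, (1) gives

$$\tau\|U_j+Z\|_2\le\tau+\tau\sqrt{n/p}\,\|Z\|_{(p)}. \tag{20}$$

Together with Lemma A.1(1), this proves (H1).

For (H2), let $W=U_k+Z$ with $U_k^\top Z=0$, so that $W^\top W\succeq I$. There are two possibilities.

- If $\|Z\|_{(p)}\le\tau/4$, then $\|W\|_{(1)}\le\tau/2$ and Lemma A.1(2) applies. Its first term is at most $\|U_k\|_{(2s)}+\|Z\|_{(p)}\le\sqrt2\|U_k\|_{(s)}+\|Z\|_{(p)}$.
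- If $\|Z\|_{(p)}>\tau/4$, then $\|U_k\|_{(p)}\le\sqrt p\,\tau/4\le\sqrt p\,\|Z\|_{(p)}$. The first term in Lemma A.1(1) is then at most $(1+\sqrt p)\|Z\|_{(p)}$.

In either event, adding (20) gives $\|B\|_2\le\nu+\Gamma\|Z\|_{(p)}$, which is (H2).

**Final error.** By Proposition A.3, $Y_L$ carries some $U_k+Z'$ with $\|Z'\|_{(p)}\le2\alpha^T+C\xi\nu$. Since $(I-XX^\top)(U_k+Z')=0$, inequalities (1) and (19) give

$$\operatorname{err}(X)\le\|Z'\|_2\le\sqrt{n/p}\,\|Z'\|_{(p)}\le2\sqrt n\,e^{-Lg/(6\lambda_k)}+C\zeta\sqrt n\,\nu .$$

The total failure probability is at most $0.04$. ∎

### A.7 Proof of Corollary 4.3

The lower bound is Corollary 3.3.

For the upper bound, run Algorithm 1 on $A+\kappa gI$. The shift preserves adjacency, eigenvectors and gaps. It places the $k$-th eigenvalue in $[\kappa g,2\kappa g]$, so one value of $L$ gives (7) on the whole class.

If $q\ge2k$, use case (a) with $p=2q$. Otherwise, use case (b) with $\tau=4\rho$, whose condition on $\zeta$ follows from the assumption on $\epsilon g$. In both cases the output has at most $n/8$ columns, and (1) gives $\nu\le C\min\{1,\rho\sqrt s\}$. ∎
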